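# A Direct Proof of Fixed-Time Convergence in Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the main theorem of Poveda and Krstić on fixed-time extremum seeking. The theorem says that their gradient-based controller reaches any prescribed neighborhood of the minimizer of a Polyak-Łojasiewicz cost within a time that does not depend on the initial condition. Our proof consists of one estimate for a linear filter and one first-crossing argument, both applied to the actual trajectories. It uses no averaging, singular perturbation, or robustness theorem. The same argument covers dynamic plants and, under a nonresonance condition, the Newton-based controller.

## I. Introduction

Extremum seeking minimizes a function using only measurements of its values. The input is perturbed by a sinusoidal dither, the output is demodulated and filtered, and the resulting gradient estimate drives an optimization flow [2], [3]. Poveda and Krstić [1] combined this scheme with the fixed-time gradient flow of Garg and Panagou [4]. Their main result [1, Thm. 1] shows that one convergence time works for every compact set of initial conditions and every accuracy, provided the dither and the filter are suitably tuned.

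The closed loop has three time scales and is not Lipschitz. The proof in [1] passes through an average system, its unperturbed version, a boundary layer system, and a reduced system. It constructs a $\mathcal{KL}$ bound for the reduced system and transfers it back using singular perturbation, robustness, and averaging theorems for hybrid systems [5]–[7]. A separate argument, based on closeness of solutions, shows that solutions exist for all time. The journal version [8] and the extension to games [9] also rely on average systems. We know of no earlier proof that avoids this machinery.

### A. Contributions

1. We prove [1, Thm. 1] directly, under its original hypotheses. The key observation is that a bound on the filter state bounds the speed of the optimizing state, whatever the small parameters are. The filter can therefore be treated on its own, as a linear equation. The non-Lipschitz feedback is then compared with its ideal value at a single instant, where uniform continuity suffices. Apart from calculus, we use only the existence and continuation of solutions of continuous differential equations.
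2. The same proof replaces the nested tuning of three parameters by one inequality, gives a strictly smaller time bound, and does not need rational frequencies.
3. We apply the argument to the Newton-based controller and to dynamic plants. The Newton result becomes semi-global. It needs a nonresonance condition, and an example shows that distinct frequencies alone are not enough.

### B. Relation to Earlier Work

The ingredients are classical. Subtracting a primitive of the oscillating terms is the change of variables behind averaging theory [10, Ch. 10], and the first-crossing argument is the usual way to prove a comparison principle. The decay inequality for the ideal flows comes from [4]. The two-term bound on the settling time is due to Polyakov [11], and the exact settling-time integral is studied in [12].

Closest in spirit are the constructive analyses [13]–[15] of classical and bounded extremum seeking. In particular, [15] combines a state transformation with a comparison principle for quadratic maps. In [16], a Lyapunov argument is combined with an averaging theorem to treat continuous target dynamics, with an asymptotic conclusion. The composite Lyapunov method of [17] gives fixed-time stability under singular perturbations, but it has no dither and requires fixed-time stable fast dynamics, which excludes a linear filter.

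### C. Organization

Section II contains two preliminary estimates. Section III states and proves the main theorem. Sections IV and V give the two extensions and are not needed for that proof. Section VI concludes.

## II. Preliminaries

### A. Notation and Solutions

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\mathbb B$ for the closed unit ball, and $\mathbb S^n\subset\mathbb R^{2n}$ for the product of $n$ unit circles.

As in [1], a *solution* of a constrained differential equation is a $C^1$ function, defined on an interval starting at $0$, that satisfies both the equation and the constraint. It is *maximal* if it cannot be extended and *complete* if its domain is $[0,\infty)$. Uniqueness is not assumed.

### B. Dynamic Oscillators

The dither in [1] is generated by $n$ harmonic oscillators with joint state $\mu\in\mathbb S^n$. The controller uses only the vector $m$ of their first coordinates,

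$$m_i(t)=\cos(2\pi\kappa_i t/\varepsilon_1+\theta_i),\qquad i=1,\dots,n,$$

where $\mu(0)$ determines the phases $\theta_i$. Thus $|m|\le\sqrt n$.

Suppose the $\kappa_i$ are positive and distinct. The entries of $2m$ and $2mm^\top-I$ are sums of sinusoids whose frequencies are $2\pi/\varepsilon_1$ times one of the nonzero numbers $\kappa_i$, $2\kappa_i$, or $\kappa_i\pm\kappa_j$ with $i\ne j$. Hence, uniformly in $t$ and in the phases,

$$P_1(t):=\int_0^t 2m\,ds=O(\varepsilon_1),\qquad P_2(t):=\int_0^t(2mm^\top-I)\,ds=O(\varepsilon_1).\tag{1}$$

### C. Low-Pass Filters

A low-pass filter follows a slow input and rejects an input whose primitive is small. Throughout, $\lambda(t):=e^{-t/\varepsilon_2}$.

**Lemma 1.** Let $\zeta,g,p$ be vector- or matrix-valued $C^1$ functions on $[0,t_1]$ with $p(0)=0$ and

$$\varepsilon_2\dot\zeta=-\zeta+g+\dot p+d.$$

Then, with $\|\cdot\|$ the supremum norm on $[0,t_1]$,

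$$\|\zeta-\lambda\zeta(0)-(1-\lambda)g\|\le\varepsilon_2\|\dot g\|+\frac{2}{\varepsilon_2}\|p\|+\|d\|.$$

*Proof.* The function $e:=\zeta-\lambda\zeta(0)-(1-\lambda)g-p/\varepsilon_2$ satisfies $e(0)=0$ and

$$\varepsilon_2\dot e+e=d-\varepsilon_2(1-\lambda)\dot g-p/\varepsilon_2.$$

By variation of constants, $\|e\|$ is at most the supremum norm of the right-hand side. Adding back $p/\varepsilon_2$ gives the claim. ∎

## III. Gradient-Based Extremum Seeking for Static Maps

### A. The Cost Function

**Assumption 1.** The cost $\phi:\mathbb R^n\to\mathbb R$ is $C^2$ and radially unbounded, and $z^*$ is its only minimizer. For some $\kappa>0$ it satisfies the Polyak-Łojasiewicz (PL) inequality

$$|\nabla\phi(z)|^2\ge2\kappa\big(\phi(z)-\phi(z^*)\big)\qquad\text{for all }z.$$

### B. The Dynamics

The controller of [1] has parameters $k,a,\varepsilon_1,\varepsilon_2>0$ and is given by

$$\dot u=-kG(\xi),\qquad \varepsilon_2\dot\xi=-\xi+F_G,\qquad (u,\xi)\in\mathbb R^n\times\eta\mathbb B,\tag{2}$$

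where

$$z=u+am,\qquad F_G=\frac2a\phi(z)m,\qquad G(\xi)=\frac{\xi}{|\xi|^{\alpha_1}}+\frac{\xi}{|\xi|^{\alpha_2}},\qquad G(0)=0.$$

**Assumption 2.** The $\kappa_i$ are positive and distinct. The exponents are $\alpha_i=(q_i-2)/(q_i-1)$ for an *admissible* pair, meaning $q_1>2$ and $1<q_2<2$.

Thus $\alpha_2<0<\alpha_1<1$, and $G$ is continuous.

### C. Main Result

Define the continuous, strictly increasing function

$$\rho(s):=k\big[(2\kappa s)^{1-\alpha_1/2}+(2\kappa s)^{1-\alpha_2/2}\big],\qquad s\ge0.$$

The substitution $r=\sqrt{2\kappa s}$ gives, for every $r_0>0$,

$$T_0:=\int_0^\infty\frac{ds}{\rho(s)}=\frac1{k\kappa}\int_0^\infty\frac{dr}{r^{1-\alpha_1}+r^{1-\alpha_2}}<\frac1{k\kappa}\left(\frac{r_0^{\alpha_1}}{\alpha_1}-\frac{r_0^{\alpha_2}}{\alpha_2}\right).\tag{3}$$

For the inequality, keep only the first term of the denominator on $(0,r_0)$ and only the second on $(r_0,\infty)$. With $r_0=2^{3/4}\kappa^{1/2}$, the right-hand side is the time bound of [1]:

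$$T_G^*=\frac4k\left(\frac1{\gamma_1\alpha_1}-\frac1{\gamma_2\alpha_2}\right),\qquad \gamma_i=2^{(8-3\alpha_i)/4}\kappa^{(2-\alpha_i)/2}.\tag{4}$$

So $T_0<T_G^*$. The three small parameters enter only through

$$\sigma:=\varepsilon_2+a+\frac{\varepsilon_1}{a\varepsilon_2}.$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\delta,\nu>0$. There is $\eta_0>0$ such that, for each $\eta>\eta_0$ and $L\in[0,\eta)$, there is $\sigma^*>0$ with the following property. If $\sigma<\sigma^*$, then for every solution of (2) with

$$(u(0),\xi(0),\mu(0))\in(\{z^*\}+\delta\mathbb B)\times\eta\mathbb B\times\mathbb S^n:\tag{5}$$

- **(a)** $|z(t)-z^*|\le\nu$ for all $t\ge T_0$ in its domain;
- **(b)** if the solution is maximal and $|\xi(0)|\le L$, then it is complete.

This contains [1, Thm. 1]. Given a desired time $T_G^*>0$, take any admissible pair and solve (4) for $k$. Given $\delta>\nu>0$, take $\eta$, $L$ and $\sigma^*$ as above, and set

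$$\varepsilon_2^*=a^*=\sigma^*/3,\qquad \varepsilon_1^*=a\varepsilon_2\sigma^*/3.$$

Any successive choice of $\varepsilon_2<\varepsilon_2^*$, $a<a^*$ and $\varepsilon_1<\varepsilon_1^*$ then gives $\sigma<\sigma^*$. By (b), the set (5) generates complete solutions. By (a), every complete solution from (5) satisfies $|z(t)-z^*|\le\nu$ for all $t\ge T_G^*$.

*Proof of Theorem 1.* Let $V:=\phi-\phi(z^*)$. Since $V$ is radially unbounded and vanishes only at $z^*$, there is $c>0$ such that $V(u)\le c$ implies $|u-z^*|\le\nu/2$. Put

$$b:=\max_{|u-z^*|\le\delta}V(u),\qquad K:=\{V\le b+c\},\qquad \eta_0:=\max_K|\nabla\phi|.$$

The set $K$ is compact. Fix $\eta>\eta_0$ and $L<\eta$, and assume $\sigma\le1$. Take a solution from (5) and write $g(t):=\nabla\phi(u(t))$. All constants below, including those in $O(\cdot)$, are independent of $\varepsilon_1,\varepsilon_2,a$, of the solution, and of time.

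*Step 1: The filter tracks the gradient.* We claim that, on any interval $[0,t_1]$ on which $u\in K$,

$$|\xi-\lambda\xi(0)-(1-\lambda)g|\le C\sigma.\tag{6}$$

Since $|\xi|\le\eta$, we have $\dot u=O(1)$. Hence $\phi(u)$, $g$, and their time derivatives are $O(1)$. Taylor's formula on the compact set $K+\sqrt n\,\mathbb B$ gives

$$F_G=\frac2a\phi(u)m+2mm^\top g+O(a).$$

Set $p:=a^{-1}\phi(u)P_1+P_2g$. By (1) and the product rule, $p(0)=0$, $p=O(\varepsilon_1/a)$, and

$$\dot p=\frac2a\phi(u)m+(2mm^\top-I)g+O(\varepsilon_1/a).$$

Therefore $F_G=g+\dot p+O(a+\varepsilon_1/a)$, and Lemma 1 gives (6).

*Step 2: The cost stays below a scalar barrier.* Define $w(t)$ by

$$\int_{w(t)}^{V(u(0))}\frac{ds}{\rho(s)}=t$$

until it reaches zero, and set $w=0$ afterwards. Then $w$ is $C^1$, $\dot w=-\rho(w)$, $0\le w\le b$, and $w(t)=0$ for $t\ge T_0$. We claim that, for small $\sigma$,

$$\Delta(t):=V(u(t))-w(t)<c\quad\text{on the whole domain of the solution.}\tag{7}$$

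Suppose not. Since $\Delta(0)=0$, there is a first time $t_1>0$ with $\Delta(t_1)=c$, and then $\dot\Delta(t_1)\ge0$. On $[0,t_1]$ we have $u\in K$, so $|g|\le\eta$ and

$$\dot\Delta=-k\,g^\top G(\xi)+\rho(w)\le\Lambda:=k\eta\max_{\eta\mathbb B}|G|+\rho(b).$$

Thus $t_1\ge c/\Lambda$. Since $\varepsilon_2\le\sigma$, estimate (6) yields

$$|\xi(t_1)-g(t_1)|\le2\eta\,e^{-c/(\Lambda\sigma)}+C\sigma.\tag{8}$$

The PL inequality gives

$$k\,g^\top G(g)=k\big(|g|^{2-\alpha_1}+|g|^{2-\alpha_2}\big)\ge\rho(V(u)).$$

At time $t_1$ we have $V(u)=w+c$, and therefore

$$0\le\dot\Delta(t_1)\le k\eta\,\big|G(\xi(t_1))-G(g(t_1))\big|-\min_{0\le s\le b}\big[\rho(s+c)-\rho(s)\big].$$

The minimum is a positive constant. By (8) and the uniform continuity of $G$ on $\eta\mathbb B$, the first term is smaller than this constant once $\sigma$ is below a threshold that does not depend on the solution. This contradiction proves (7).

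For $t\ge T_0$, (7) reads $V(u(t))<c$. Hence $|z(t)-z^*|\le\nu/2+a\sqrt n$, which is at most $\nu$ for small $\sigma$. This proves (a).

*Step 3: Completeness.* By (7), $u$ never leaves $K$, so (6) holds on the whole domain. If $|\xi(0)|\le L$ and $\sigma$ is small, then

$$|\xi(t)|\le\max\{L,\eta_0\}+C\sigma<\eta.$$

So $(u,\xi)$ stays in a compact subset of the interior of $\mathbb R^n\times\eta\mathbb B$. If the domain were bounded, the solution would have a limit in that interior at the right endpoint, and Peano's existence theorem would extend it. This proves (b). ∎

### D. Discussion

**Remark 1 (initial filter states).** The proof in [1] also obtains completeness from a smaller ball $L\mathbb B$, with $L<\eta/2$. Part (b) allows every $L<\eta$, and it is false for $L=\eta$. Indeed, choose $u(0)$ with $\phi(u(0))\ne0$, and choose $m(0)\ne0$. For small $a$ we have $|F_G(0)|>\eta$. At $\xi(0)=\eta F_G(0)/|F_G(0)|$ the velocity $\dot\xi$ then points strictly out of $\eta\mathbb B$, so the solution stops at once.

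This obstruction comes only from the constraint. If the constraint is removed, fix any $L$ and apply the theorem with $\eta>\max\{L,\eta_0\}$. By Step 3, no solution with $|u(0)-z^*|\le\delta$ and $|\xi(0)|\le L$ reaches $|\xi|=\eta$. All such maximal solutions are therefore complete and satisfy (a).

**Remark 2 (transient bound).** Inequality (7) also gives a $\mathcal{KL}$ estimate of the kind used in [1], [9]. Choose $\chi_1,\chi_2\in\mathcal K_\infty$ with $\chi_1(|u-z^*|)\le V(u)\le\chi_2(|u-z^*|)$, and take $c\le\chi_1(\nu/2)/2$ in the proof. Let $w_s$ be the barrier with initial value $s$. Then, on the whole domain,

$$|z(t)-z^*|\le\beta(|u(0)-z^*|,t)+\nu,\qquad \beta(r,t):=\chi_1^{-1}\big(2w_{\chi_2(r)}(t)\big),$$

and $\beta(r,t)=0$ for all $r$ and all $t\ge T_0$.

## IV. Newton-Based Extremum Seeking

### A. The Cost Function and the Dynamics

**Assumption 3.** The cost $\phi$ is $C^2$, its Hessian is positive definite everywhere, and $|\nabla\phi|$ has bounded sublevel sets.

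Then $|\nabla\phi|^2$ attains a minimum, at which $\nabla^2\phi\,\nabla\phi=0$. So $\nabla\phi$ has a zero $z^*$, which is unique by strict convexity.

The Newton-based controller of [1] has a matrix state $\xi_1$ and a vector state $\xi_2$, each constrained to a ball of radius $\eta$:

$$\dot u=-k\xi_1G(\xi_2),\qquad \varepsilon_2\dot\xi_1=\xi_1-\xi_1F_H\xi_1,\qquad \varepsilon_2\dot\xi_2=-\xi_2+F_G.\tag{9}$$

Here $F_H=\phi(z)N$, with $N_{ii}=16a^{-2}(m_i^2-\frac12)$ and $N_{ij}=4a^{-2}m_im_j$ for $i\ne j$. We use a nonresonance condition of the kind imposed in [18].

**Assumption 4.** $\sum_i j_i\kappa_i\ne0$ for every integer vector $j$ with $0<\sum_i|j_i|\le4$.

### B. Main Result

In this section, $\rho$ and $T_0$ are defined with $\kappa=1$. Taking $r_0=\sqrt2$ in (3) shows that $T_0$ is smaller than the bound

$$T_N^*=\frac1k\left(\frac{2^{\alpha_1/2}}{\alpha_1}-\frac{2^{\alpha_2/2}}{\alpha_2}\right)$$

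of [1, Thm. 2]. Put $\sigma_N:=\varepsilon_2+a+\varepsilon_1/(a^2\varepsilon_2)$, and define the convex set

$$\mathcal S_L:=\{H\in\mathbb R^{n\times n}:\ |H|\le L,\ \ v^\top Hv\ge|v|^2/L\ \text{ for all }v\}.$$

**Theorem 2.** Let Assumptions 2–4 hold, and let $\delta,\nu>0$. For every sufficiently large $L$ and every $\eta>2L$ there is $\sigma^*>0$ with the following property. If $\sigma_N<\sigma^*$, then every maximal solution of (9) with

$$|u(0)-z^*|\le\delta,\qquad \xi_1(0)^{-1}\in\mathcal S_L,\qquad |\xi_2(0)|\le L$$

is complete and satisfies $|z(t)-z^*|\le\nu$ for all $t\ge T_0$.

For large $L$, these initial conditions include a neighborhood of $(z^*,\nabla^2\phi(z^*)^{-1},0)$, which is the case considered in [1].

*Proof.* Use $V:=\frac12|\nabla\phi|^2$, and define $c,b,K,g,w,\Delta$ as before. Take $L$ so large that $|\nabla\phi|\le L$ and $\nabla^2\phi\in\mathcal S_L$ on $K$. Below, $o(1)$ denotes a quantity that tends to zero with $\sigma_N$, uniformly in the solution and in time.

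*Step 1.* On an interval $[0,t_1]$ on which $u\in K$, we again have $\dot u=O(1)$, so (6) holds for $\xi_2$. As in [18], the inverse of $\xi_1$ obeys a linear equation. To see this, let

$$\varepsilon_2\dot H=-H+F_H,\qquad H(0)=\xi_1(0)^{-1}.$$

Then $E:=\xi_1H-I$ satisfies $\varepsilon_2\dot E=-\xi_1F_HE$ and $E(0)=0$, so $\xi_1H=I$. We claim that

$$H=\lambda H(0)+(1-\lambda)\nabla^2\phi(u)+o(1).\tag{10}$$

Fix $r>0$. Since $\nabla^2\phi$ is only continuous, choose a symmetric polynomial matrix $A(u)$ within $r$ of it on $K$. For small $a$, Taylor's formula gives

$$F_H=\Big(\phi(u)+a\,m^\top g+\tfrac12a^2m^\top A(u)m\Big)N+O(r).$$

Expand the products of entries of $m$ into sinusoids. By Assumption 4, the constant term of a product of at most four entries equals its mean over independent uniform phases. The first four moments of $m_i$ are $0,\frac12,0,\frac38$. So $N$ and each $m_iN$ have constant term zero.

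The constant term of $\frac12a^2(m^\top Am)N$ has diagonal entries $8A_{ii}(\frac38-\frac14)=A_{ii}$ and off-diagonal entries $4A_{ij}\cdot\frac14=A_{ij}$. Hence

$$F_H=A(u)+a^{-2}\sum_j\psi_j(u)s_j(t)+O(r).$$

The sum is finite, and each $s_j$ is a sinusoid with $\int_0^ts_j=O(\varepsilon_1)$. The $\psi_j$ and their first derivatives are bounded on $K$, uniformly for $a\le1$.

Apply Lemma 1 with slow input $A(u)$ and $p=a^{-2}\sum_j\psi_j(u)\int_0^ts_j$. It bounds the error in (10) by $O(r)+C_r\sigma_N$, where only $C_r$ depends on the choice of $A$. Since $r$ is arbitrary, (10) follows.

*Step 2.* Suppose that $\Delta$ first reaches $c$ at time $t_1$. On $[0,t_1]$,

$$\dot\Delta=-k\,g^\top\nabla^2\phi(u)\,\xi_1G(\xi_2)+\rho(w)=O(1).$$

So $t_1$ is bounded away from zero, and $\lambda(t_1)=o(1)$. At time $t_1$, estimates (6) and (10) give

$$\xi_2=g+o(1),\qquad \nabla^2\phi(u)\xi_1=I+(\nabla^2\phi(u)-H)\xi_1=I+o(1).$$

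Since $k\,g^\top G(g)=\rho(V(u))$, we obtain $\dot\Delta(t_1)=\rho(w)-\rho(w+c)+o(1)$. This is negative for small $\sigma_N$, a contradiction. So (7) holds, and the bound on $z$ follows as before.

*Step 3.* By (10) and the convexity of $\mathcal S_L$, we have $v^\top Hv\ge|v|^2/(2L)$ for small $\sigma_N$. Hence $|\xi_1|\le2L<\eta$. By (6), $|\xi_2|\le L+o(1)\le2L$. Completeness follows as before. ∎

### C. Discussion

**Remark 3.** The statement of [1, Thm. 2] asks only for distinct positive rational frequencies, which is not sufficient. Take

$$\phi(z)=\tfrac12(z_1^2+2z_1z_2+2z_2^2),\qquad m=(\cos\omega t,\,-\cos3\omega t),\qquad \omega=2\pi/\varepsilon_1.$$

The product $m_1^3m_2$ has mean $-\frac18$, so the constant term of $(F_H)_{11}$ is $1-\frac{16}8=-1$.

Fix any $\eta$, and suppose that a solution from $(0,(\nabla^2\phi)^{-1},0)$ exists on $[0,1]$. Then $u$ stays in a fixed ball, and the estimate of Step 1 gives $H_{11}(1)=-1+o(1)$. The symmetric matrix $H$ is initially positive definite, so for small $\sigma_N$ it becomes singular before time $1$. This contradicts $\xi_1H=I$. No solution from this initial condition is therefore complete.

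## V. Extremum Seeking for Dynamic Systems

### A. Closed-Loop Dynamics

Consider a plant $\dot x=f(x,z)$ with output $y=h(x,z)$, in the setting of [1, Sec. V].

**Assumption 5.** The maps $f$ and $h$ are continuous, and the plant evolves in a compact, forward invariant set $\Xi$. There is a continuous map $\ell$ such that, for each compact $Z\subset\mathbb R^n$, the set $\{(x,z)\in\Xi\times Z:x=\ell(z)\}$ is uniformly globally asymptotically stable for the system $\dot x=f(x,z)$, $\dot z=0$ on $\Xi\times Z$.

The cost is now $\phi(z):=h(\ell(z),z)$. In the time $\tau=\varepsilon_0t$, the closed loop consists of $\varepsilon_0\,dx/d\tau=f(x,z)$ and of (2) with $F_G=2ym/a$.

### B. Main Result

The next statement gives [1, Thm. 3].

**Theorem 3.** Let Assumptions 1, 2 and 5 hold, and let $\delta,\nu,\eta,L$ be as in Theorem 1. There is $\sigma^*>0$ such that, for each $(\varepsilon_2,a,\varepsilon_1)$ with $\sigma<\sigma^*$ and each sufficiently small $\varepsilon_0$, conclusions (a) and (b) hold in the time $\tau$ for all solutions from (5) with $x(0)\in\Xi$.

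*Proof.* Steps 2 and 3 of Theorem 1 use the filter input only through (6). So it suffices to prove (6), with $C+1$ in place of $C$, on any interval $[0,\tau_1]$ on which $u\in K$.

Fix $\varepsilon_2,a,\varepsilon_1$. On such an interval, $z$ lies in $Z:=K+\sqrt n\,\mathbb B$, and $|dz/d\tau|\le S$ for some $S$ independent of $\varepsilon_0$. The filter receives the additional input $2Ym/a$, where $Y(x,z):=h(x,z)-\phi(z)$ is continuous and vanishes when $x=\ell(z)$.

Given $r>0$, Assumption 5 provides a time $T_r$ at which $|Y|<r$ along every constant-input solution in $\Xi\times Z$. We claim that, for all small $\varepsilon_0$, every closed-loop solution satisfies $|Y|\le r$ for $\varepsilon_0T_r\le\tau\le\tau_1$.

Otherwise, take violations along a sequence $\varepsilon_0\to0$. Rescale to $[0,T_r]$ the interval of length $\varepsilon_0T_r$ that ends at each violation. The resulting curves lie in $\Xi\times Z$ and satisfy $\dot x=f(x,z)$ and $|\dot z|\le\varepsilon_0S$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. Its limit is a constant-input solution with $|Y|\ge r$ at time $T_r$, a contradiction.

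By variation of constants, the additional input therefore contributes at most

$$\frac{2\sqrt n}{a}\Big(r+\frac{\varepsilon_0T_r}{\varepsilon_2}\max_{\Xi\times Z}|Y|\Big)$$

to $\xi$. Choosing first $r$ and then $\varepsilon_0$ small makes this at most $\sigma$. ∎

## VI. Conclusions and Outlook

Fixed-time convergence of the controller of [1] follows from two inequalities. Estimate (6) places the filter state near a convex combination of its initial value and the current gradient. Estimate (7) keeps the excess cost below a constant margin plus a scalar barrier that vanishes by time $T_0$. Together they give boundedness, convergence, and completeness.

The proof uses only the continuity of $G$ and the inequality $k\,\nabla\phi^\top G(\nabla\phi)\ge\rho(V)$, for some $\rho\in\mathcal K_\infty$ whose reciprocal is integrable on $(0,\infty)$. It therefore applies unchanged to other learning laws with these two properties.
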